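# When Do $\mathcal I$-trustworthy Models Exist? Sharp thresholds for local calibration on hidden covariates in Gaussian single-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic classifier is $\mathcal I$-trustworthy when it is calibrated conditionally on the covariates of an inference task, which it may not observe. We determine when such a classifier exists and when it can be learned, for jointly Gaussian features and covariates and a label with a monotone single-index link. Existence is decided by one explicit number $\tau$ that does not depend on the link. If $\tau\le1$, a classifier built on a linear score is exactly trustworthy. If $\tau>1$, every classifier, however nonlinear or randomized, fails at almost every score value, and its kernel local calibration error (KLCE) exceeds a positive constant.

We then consider logistic and probit links, a fixed number of covariates, $d$ isotropic features and $n\approx\delta d$ training records. Under nondegeneracy conditions there is a second sharp threshold $\delta^*$. Below it, every learning algorithm has KLCE bounded away from zero for a randomly oriented coefficient matrix. Above it, a polynomial-time algorithm that knows only the link attains error $O_P(\sqrt{\log n/n})$.

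## 1 Introduction

Predicted probabilities often stand in for labels that are costly to collect. An analyst who wants the average age of homeowners can weight each household by its predicted probability of ownership. Vashistha and Farahi (2025) call a classifier $\mathcal I$-trustworthy for such tasks when it is locally calibrated on the covariates $X$ of the task, and they give a test of this property. The test rejected recalibrated and multicalibrated models in most of their experiments, and they called for better mitigation methods.

Their framework separates $X$ from the classifier input $Z$. This raises a question that must be settled before any mitigation method is designed: *is there a trustworthy classifier to be found?* If $X$ is a function of $Z$, the Bayes classifier $\mathbb E[Y\mid Z]$ is one. Otherwise, a failed audit may reflect a poor method, too little training data, or features on which no method could succeed. We separate these three causes exactly in the Gaussian single-index model.

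**Contributions.** In that model we obtain the following.

1. A necessary and sufficient condition, $\tau\le 1$, for a trustworthy classifier to exist among all randomized classifiers (Theorem 3.1). When it holds, a closed-form classifier works. When it fails, the true risk at almost every score comes arbitrarily close to both 0 and 1 as $X$ varies.
2. The exact condition under which recalibrating the Bayes classifier can work, and an asymptotic extension to independent non-Gaussian features (Corollary 3.2).
3. For logistic and probit links in proportional dimension, the critical sample size for learning a trustworthy classifier, the optimal limiting KLCE below it, and an efficient algorithm above it (Theorem 3.3).

We also give a least-squares diagnostic for $\tau$, and a distribution-free lower bound on the inference bias of calibrated classifiers (Proposition 3.4).

**Limitations of Recalibration.** Suppose the features explain half the variance of age and half the variance of a latent propensity to own a home. Suppose the explained parts have correlation $c>0$, as do the unexplained parts. Then no recalibration of the Bayes classifier is trustworthy for age. For $c\le1/3$, a less accurate classifier is exactly trustworthy. For $c>1/3$, no classifier is. Section 4 gives the calculation.

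**Literature Review.** Multicalibration (Hébert-Johnson et al., 2018) concerns groups computable from the input. There a solution always exists, and Collina et al. (2026) determine the minimax sample complexity. For hidden attributes, Liu et al. (2019) bound the calibration gap by the excess risk over the attribute-aware Bayes classifier, and Bharti et al. (2025) bound multicalibration error through the error of proxy groups. These upper bounds generally stay positive when $X$ carries information about $Y$ beyond $Z$, so they do not decide existence. Benger and Ligett (2026) start from scores already calibrated within groups, and Kurbucz (2026) assumes conditional calibration to identify downstream effects. Li and Sur (2025) achieve ordinary calibration for Gaussian designs in proportional dimension. To our knowledge, neither of our thresholds was previously known.

## 2 Problem Setup

**Notation.** The label is $Y\in\{0,1\}$, the input is $Z\in\mathbb R^d$, and the covariates are $X\in\mathbb R^{d_x}$. Put $p=d_x+1$. A *classifier* outputs a score $S\in[0,1]$ computed from $Z$ and independent randomness. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\preceq$ for the semidefinite order. The variables $N,N'$ are fresh standard normals.

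### 2.1 Inference Task and Trustworthiness

**Definition 2.1 ($\mathcal I$-trustworthy; Vashistha and Farahi, 2025).** A classifier is $\mathcal I$-trustworthy if $\mathbb E[Y\mid X,S]=S$ almost surely.

Such a classifier satisfies $\mathbb E[S\,I(X)]/\mathbb E S=\mathbb E[I(X)\mid Y=1]$ for every integrable task $I$. We measure violations by

$$
\mathrm{KLCE}^2=\mathbb E[(Y-S)k(S,S')l(X,X')(Y'-S')],\qquad \mathrm{LCE}_1=\mathbb E\big|\mathbb E[Y\mid X,S]-S\big|.
$$

Here primes denote an independent copy, and $k,l$ are fixed Gaussian RBF kernels. Since $\mathrm{KLCE}\le\mathrm{LCE}_1$, we state lower bounds for KLCE and the algorithm's guarantee for $\mathrm{LCE}_1$.

### 2.2 The Gaussian Single-Index Model

Let $Z\sim N(0,I_d)$, and let $(\zeta,\xi)\sim N(0,C)$ be independent of $Z$, with $C$ possibly singular. The model is

$$
X=AZ+\zeta,\qquad \eta=w^\top Z+\xi,\qquad \mathbb P(Y=1\mid X,\eta,Z)=\sigma(\eta). \tag{1}
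$$

The link $\sigma$ is continuous and nondecreasing, with limits 0 and 1. We absorb scale and intercept into $\sigma$, so that $\operatorname{Var}\eta=1$.

**Example 1.** Logistic or probit regression on jointly Gaussian $(X,Z)$ is the case $\eta=a^\top X+b^\top Z$, after centering and whitening. Some coordinates of $X$ may also be coordinates of $Z$.

**Example 2.** In a liability model, $Z$ holds imaging features, $\eta$ is a latent disease liability, and $X$ is age. The image predicts both $\eta$ and $X$ only in part.

Put $W=(X,\eta)$ and $\Theta=[A^\top\ w]\in\mathbb R^{d\times p}$. The covariance of $W$ explained by $Z$ is $\Gamma=\Theta^\top\Theta$, and its total covariance is $\Sigma=\Gamma+C$. Let

$$
\gamma_0=\operatorname{Cov}(X,\eta),\qquad \gamma_1=\operatorname{Cov}(X,\eta\mid Z)=\gamma_0-Aw .
$$

**Definition 2.2 (Trust Index).** The index $\tau\in[0,\infty]$ is the infimum of all $t\ge0$ such that

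$$
\lambda^\top(\gamma_0+\gamma_1)\le t\,|A^\top\lambda|\,|w|\quad\text{for every }\lambda\in\mathbb R^{d_x}.
$$

For scalar $X$, it is $|\gamma_0+\gamma_1|$ divided by the product of the explained standard deviations of $X$ and $\eta$. In matrix form,

$$
\tau\le1\iff\Gamma\succeq B,\qquad B=2\begin{pmatrix}0&\gamma_0\\ \gamma_0^\top&0\end{pmatrix}, \tag{2}
$$

because $\Gamma-B$ has diagonal blocks $AA^\top$ and $|w|^2$, and off-diagonal block $-(\gamma_0+\gamma_1)$.

For $0\preceq Q\preceq\Sigma$, let $\mathcal D(Q)$ be the infimum of KLCE over all classifiers in model (1) with $d=p$, coefficient matrix $Q^{1/2}$ and noise covariance $\Sigma-Q$.

## 3 Trustworthiness Thresholds and their Properties

### 3.1 Existence

**Theorem 3.1 (Competency Dichotomy).** (cf. Section A.3) Assume model (1).

**(a)** If $\tau\le1$, there is $v\in\mathbb R^d$ with $Av=\gamma_0$ and $|v|^2\le v^\top w$. For every such $v$, the classifier

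$$
T=v^\top Z+\sqrt{v^\top w-|v|^2}\,N,\qquad S=\mathbb E_{N'}\,\sigma\big(T+\sqrt{1-v^\top w}\,N'\big) \tag{3}
$$

is $\mathcal I$-trustworthy. If $d>\operatorname{rank}A$, one can choose $|v|^2=v^\top w$, which makes it deterministic.

**(b)** If $\tau>1$, there is a direction $\lambda$ such that, for every classifier and almost every value $s$ of its score,

$$
\limsup_{x\to+\infty}\mathbb P(Y=1\mid\lambda^\top X=x,S=s)=1,\qquad \liminf_{x\to-\infty}\mathbb P(Y=1\mid\lambda^\top X=x,S=s)=0. \tag{4}
$$

The conditional probability is the version continuous in $x$. Moreover, every classifier has $\mathrm{KLCE}\ge\mathcal D(\Gamma)>0$.

The proof of (4) applies to any randomized real statistic of $Z$. Abstention therefore does not help. When $\tau>1$, no subpopulation of positive probability selected using $Z$ admits a trustworthy classifier.

The idea behind (b) is as follows. To hold the risk steady as $X$ grows, a level set of the score must contain ever more unusual feature vectors. Each time such vectors are present, they make the next larger values of $X$ more likely within that level set. When $\tau>1$, this feedback demands more mass than the Gaussian law has.

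**Corollary 3.2.** (cf. Section A.3)

1. *Recalibration.* Suppose $w\ne0$. Some randomized function of $w^\top Z$ is $\mathcal I$-trustworthy if and only if $(\lambda^\top\gamma_0)(\lambda^\top\gamma_1)\le0$ for all $\lambda$. Otherwise every recalibration of the Bayes classifier fails.
2. *Several covariates.* If $w\neq0$ and the rows of $A$ are nonzero and orthogonal, then $\tau^2=\sum_j\tau_j^2$, where $\tau_j$ is the index of $X_j$ alone.
3. *Non-Gaussian features.* Fix $\sigma$, $C$ and $\Theta^\top\Theta=\Gamma\succ0$, and let $d\to\infty$. Let $Z$ have independent standardized coordinates with uniformly bounded third absolute moments, and let the largest row norm of $\Theta$ tend to 0. Then the least achievable KLCE tends to 0 if and only if $\tau\le1$.

### 3.2 Learning

Now $\Theta$ is unknown. The learner receives $n$ independent records $(X_i,Y_i,Z_i)$ and returns a classifier that reads only $Z$.

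**Assumption L.** The quantities $d_x$, $\Gamma\succ0$ and $C$ are fixed, and $\operatorname{Cov}\zeta\succ0$. The link is logistic or probit, with any fixed positive slope and any fixed intercept. The matrix $\Theta$ lies in $\mathcal T_d=\{\Theta:\Theta^\top\Theta=\Gamma\}$, and $n/d\to\delta\in(0,\infty)$ as $d\to\infty$.

For $0\preceq M\preceq\Gamma$, let $q_M(o\mid\omega)$ be the density of $O=(X,Y)$ when $W\sim N(\omega,M+C)$. Its average Fisher information is

$$
J(M)=\mathbb E\big[\nabla_\omega\log q_M\,(\nabla_\omega\log q_M)^\top\big],\qquad \omega\sim N(0,\Gamma-M),\quad O\sim q_M(\cdot\mid\omega).
$$

We show that the equation

$$
M^{-1}=\Gamma^{-1}+\delta J(M) \tag{5}
$$

has a unique solution $M_\delta$ with $0\prec M_\delta\preceq\Gamma$. It is the part of $\Gamma$ that the training data leave unresolved. Define

$$
\delta^*=\inf\{\delta>0:\ \Gamma-M_\delta\succeq B\}.
$$

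**Theorem 3.3 (Sample-Size Threshold).** (cf. Sections A.4 and A.5) Under Assumption L, $\delta^*$ is finite if and only if $\tau<1$, and it is positive if $\gamma_0\ne0$.

**(a)** If $\delta<\delta^*$ and $\Theta$ is uniform on $\mathcal T_d$, every learner has

$$
\mathrm{KLCE}\ge\mathcal D(\Gamma-M_\delta)-o_P(1),\qquad\text{where }\mathcal D(\Gamma-M_\delta)>0 .
$$

This holds even for learners that know $(\Gamma,C,\sigma)$, and one such learner attains the bound.

**(b)** If $\delta>\delta^*$, then for every sequence $\Theta\in\mathcal T_d$, Algorithm 1 returns a deterministic classifier with

$$
\mathrm{LCE}_1=O_P\big(\sqrt{\log n/n}\big).
$$

The algorithm is given only the records and $\sigma$. It runs in polynomial time, counting one-dimensional Gaussian integrals as elementary operations.

Since $M_\delta\succ0$, a fixed fraction of the signal remains unresolved at every finite $\delta$. The local calibration error nevertheless drops from a constant to nearly $n^{-1/2}$ at $\delta^*$.

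### 3.3 The Trust Index as a Diagnostic Tool

Let $\kappa=\mathbb E[N\sigma(N)]>0$. If $V$ is linear in $(X,\eta,Z)$, regressing $V$ on $\eta$ gives

$$
\operatorname{Cov}(V,Y)=\kappa\operatorname{Cov}(V,\eta). \tag{6}
$$

Let $X_{\rm ls}$ and $Y_{\rm ls}$ be the population least-squares fits of $X$ and $Y$ on $Z$. When $w\ne0$ and $AA^\top\succ0$, the factor $\kappa$ cancels and

$$
\tau=\sup_{\lambda\neq 0}\frac{2\operatorname{Cov}(\lambda^\top X,Y)-\operatorname{Cov}(\lambda^\top X_{\rm ls},Y_{\rm ls})}{\operatorname{sd}(\lambda^\top X_{\rm ls})\operatorname{sd}(Y_{\rm ls})}.
$$

Two linear regressions thus decide existence in model (1), without knowledge of the link. Outside that model, a one-sided version survives.

**Proposition 3.4 (Bias Floor).** (cf. Section A.6) Let $(X,Y,Z)$ have any law with $\bar y=\mathbb EY>0$. Let $I=I(X)$ be square integrable, and put $f^*=\mathbb E[Y\mid Z]$. Every classifier with $\mathbb E[Y\mid S]=S$ satisfies

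$$
\Big|\frac{\mathbb E[SI]}{\mathbb ES}-\mathbb E[I\mid Y=1]\Big|\ge\frac{\big|\operatorname{Cov}(I,Y)+\mathbb E\operatorname{Cov}(I,Y\mid Z)\big|-\operatorname{sd}(\mathbb E[I\mid Z])\operatorname{sd}(f^*)}{2\bar y}.
$$

In model (1), with scalar $I=X$ and $A,w\ne0$, the numerator equals $(\rho\tau-1)\,|A|\operatorname{sd}(f^*)$, where $\rho=\operatorname{corr}(f^*,w^\top Z)$. For a probit link without intercept, $\rho^2\ge2/\pi$.

## 4 Illustrations

These are closed-form calculations. Take $\operatorname{Var}X=1$, $|A|^2=|w|^2=1/2$, $\gamma_0=c>0$ and $\gamma_1=c/2$, as in the introduction. Then $\tau=3c$.

**The accurate model is biased.** By (6), the Bayes classifier recovers exactly half of $\mathbb E[X\mid Y=1]$. Since $\gamma_0\gamma_1>0$, Corollary 3.2 shows that no recalibration makes it trustworthy.

**A less accurate model is unbiased.** For $c\le1/3$, maximize $v^\top w$ in (3). The resulting score explains a fraction

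$$
\tfrac14\Big(1+3c^2+\sqrt{(1-9c^2)(1-c^2)}\Big)
$$

of the variance of $\eta$, against $1/2$ for the Bayes classifier. At the threshold, $v=(w+A^\top)/2$ and the fraction is still $1/3$.

**Past the threshold.** Take $\sigma=\Phi$, the standard normal distribution function. The bias floor is positive once $c\ge0.336$. At $c=1/2$ the target is $0.282$, and every calibrated classifier misses it by at least $0.069$.

**Trust does not combine.** Two such covariates with $c=1/4$ and orthogonal explained parts each have index $0.75$. Together they have index about $1.06$. Each admits a trustworthy classifier, but no classifier is trustworthy for the pair.

## 5 Discussion

**Distinction with related work.** A trustworthy classifier exists exactly when some channel applied to $Z$ makes $X$ and $Y$ conditionally independent. For finite alphabets this is the vanishing of the intrinsic information of Maurer and Wolf (1999); see Pauwels et al. (2026) for recent progress. Condition (2) resembles the partial transposition criterion for Gaussian quantum states (Simon, 2000). The second-moment geometry in Theorem 3.1(a) and Proposition 3.4 is familiar from information design (Rayo and Segal, 2010; Tamura, 2018). Second moments lose the factor $\rho$ for a nonlinear link, and the proof of Theorem 3.1(b) is what closes that gap.

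The smoothing of the link in (3) is that of Li and Sur (2025). Equation (5) is the Bayes-optimal state evolution equation of Barbier et al. (2019) and Aubin et al. (2018), and we do not claim it as new. We derive it for our observation model using the standard cavity method and log-concave concentration (cf. Barbier et al., 2022).

**Limitations.** The exact thresholds need model (1). Part (a) of Theorem 3.1 also covers discrete attributes that are functions of $X$, but part (b) does not. The constant $\mathcal D$ comes from a compactness argument and may be very small near a threshold. We do not prove that (3) is the most accurate trustworthy classifier. Theorem 3.3 assumes a known link and isotropic features, and leaves $\delta=\delta^*$ open.

## 6 Conclusion

In the Gaussian single-index model, the inequality $\Gamma\succeq B$ decides whether an $\mathcal I$-trustworthy classifier exists. Under Assumption L, and away from the critical point, the same inequality with $\Gamma-M_\delta$ in place of $\Gamma$ decides whether one can be learned. A failed audit therefore calls for new features when $\tau>1$, for more data when $\delta<\delta^*<\infty$, and for a different fitting method when $\delta>\delta^*$.

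## References

- Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N., and Zdeborová, L. (2018). The committee machine: Computational to statistical gaps in learning a two-layers neural network. *NeurIPS*.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Barbier, J., Panchenko, D., and Sáenz, M. (2022). Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Information and Inference*.
- Benger, E. and Ligett, K. (2026). Fair decisions from calibrated scores. arXiv:2602.07285.
- Bharti, B., Clemens-Sewall, M. V., Yi, P. H., and Sulam, J. (2025). Multiaccuracy and multicalibration via proxy groups. *ICML*.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
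- Collina, N., Lu, J., Noarov, G., and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Kurbucz, M. T. (2026). Identification of latent group effects under conditional calibration. arXiv:2604.08798.
- Li, Y. and Sur, P. (2025). Optimal and provable calibration in high-dimensional binary classification. arXiv:2502.15131.
- Liu, L. T., Simchowitz, M., and Hardt, M. (2019). The implicit fairness criterion of unconstrained learning. *ICML*.
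- Maurer, U. and Wolf, S. (1999). Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Trans. Inf. Theory*.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Pauwels, J., Gisin, N., and Renner, R. (2026). Bipartite bound information exists. arXiv:2607.25838.
- Rayo, L. and Segal, I. (2010). Optimal information disclosure. *J. Polit. Econ.*
- Simon, R. (2000). Peres–Horodecki separability criterion for continuous variable systems. *Phys. Rev. Lett.*
- Tamura, W. (2018). Bayesian persuasion with quadratic preferences. Working paper.
- Vashistha, R. and Farahi, A. (2025). $\mathcal I$-trustworthy models. A framework for trustworthiness evaluation of probabilistic classifiers. *AISTATS*. arXiv:2501.15617.

## A Supplementary Material

### A.1 Learning Algorithm

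**Algorithm 1.** Input: the records and $\sigma$. Put $\widetilde W_i=(X_i,Y_i/\kappa)$, and hold out $\lceil n/\log n\rceil$ records.

1. On the remaining records, let $\widehat\Gamma$ be the average of $(Z_i^\top Z_j)\widetilde W_i\widetilde W_j^\top$ over $i\ne j$, a moment estimator in the style of Dicker (2014). Let $\widehat\Sigma$ be the average of $\widetilde W_i\widetilde W_i^\top$, with its last diagonal entry reset to 1. Let $\widehat C$ be the positive semidefinite part of $\widehat\Sigma-\widehat\Gamma$.
2. On the same records, form the posterior of $\Theta$ with noise covariance $\widehat C$ and independent $N(0,\widehat\Gamma/d)$ prior rows. Approximate its mean by Langevin sampling, and call the result $\widetilde\Theta$.
3. Put $Z^\flat=(\widetilde\Theta^\top\widetilde\Theta)^{-1/2}\widetilde\Theta^\top Z\in\mathbb R^p$. Let $\widehat F$ be the average of $Z_i^\flat\widetilde W_i^\top$ over the held-out records.
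4. Take the model with input $Z^\flat$, coefficient matrix $\widehat F$ and total covariance $\widehat\Sigma$. Return its deterministic classifier (3) with the largest $v^\top w$.

If any step is undefined, return a constant.

### A.2 Standard Facts

KLCE is the Hilbert norm of $\mathbb E[(Y-S)\Psi(S,X)]$, where $\Psi$ is the unit-norm feature map of the kernel $kl$. So it is convex and weakly continuous in the law of $(X,Y,S)$. A Gaussian kernel has positive spectral density, so KLCE vanishes exactly under local calibration. Also $\mathrm{LCE}_1=\sup_{|g|\le1}\mathbb E[(Y-S)g(X,S)]$. Both errors therefore change by at most twice the total variation distance between laws.

We also use the following results.

- **(F1)** $\mathrm{KL}(\nu\,\|\,N(0,I))\ge|\text{mean of }\nu|^2/2$.
- **(F2)** Marginals of log-concave functions are log-concave. Under a density proportional to $e^{-\Lambda}$ with $\nabla^2\Lambda\succ0$, we have $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Lambda)^{-1}\nabla f]$ (Brascamp and Lieb, 1976).
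- **(F3)** If $\nabla^2\Lambda_1\succeq\beta I$, the means of the densities proportional to $e^{-\Lambda}$ and $e^{-\Lambda_1}$ differ by at most $\beta^{-1}(\mathbb E_\Lambda|\nabla\Lambda-\nabla\Lambda_1|^2)^{1/2}$. This combines the transport and log-Sobolev inequalities (Otto and Villani, 2000).
- **(F4)** If $\beta I\preceq\nabla^2\Lambda\preceq\beta'I$, the Langevin algorithm samples within Wasserstein-2 distance $\epsilon$ in time polynomial in the dimension, $\beta'/\beta$ and $1/(\beta\epsilon^2)$ (Durmus and Moulines, 2019).

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1(a).** The compact convex set $\{Au:|u|\le|w|\}$ has support function $|A^\top\lambda||w|$. So $\tau\le1$ gives a vector $u$ with $Au=\gamma_0+\gamma_1$ and $|u|\le|w|$. If $\ker A\ne0$, we can add a kernel vector to make $|u|=|w|$. The vector $v=(w+u)/2$ satisfies $Av=\gamma_0$ and $v^\top w-|v|^2=(|w|^2-|u|^2)/4$.

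For any $v$ as in the statement,

$$
\operatorname{Var}T=v^\top w=\operatorname{Cov}(\eta,T),\qquad \operatorname{Cov}(X,T)=\gamma_0=\operatorname{Cov}(X,\eta).
$$

So $\eta-T\sim N(0,1-v^\top w)$ is independent of $(X,T)$. Hence $\mathbb E[Y\mid X,T]=S$, and conditioning on $(X,S)$ completes the proof. ∎

**Proof of (4).** Choose $\lambda$ with $\lambda^\top(\gamma_0+\gamma_1)>|A^\top\lambda||w|$. Replace $X$ by $\lambda^\top X$ and put $\alpha=A^\top\lambda$. Then

$$
\gamma_0+\gamma_1>|\alpha||w|,\qquad\gamma_0-\gamma_1=\alpha^\top w. \tag{7}
$$

These imply $\gamma_1>0$. So $\zeta$ is nondegenerate, and we rescale $\lambda$ to make $\operatorname{Var}\zeta=1$. Write $\xi=\gamma_1\zeta+\xi'$, with $\xi'$ independent of $(Z,\zeta)$. Put

$$
\tilde\sigma(t)=\mathbb E\sigma(t+\xi'),\qquad i_x(z)=w^\top z+\gamma_1(x-\alpha^\top z),\qquad e_x(z)=e^{-(x-\alpha^\top z)^2/2}.
$$

The continuous version of the conditional probability in (4) is

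$$
\varrho(x,s)=\frac{\int\tilde\sigma(i_x(z))\,e_x(z)\,\mathbb P(dz\mid s)}{\int e_x(z)\,\mathbb P(dz\mid s)}.
$$

*Step 1: a level set with bounded risk.* Suppose the first claim in (4) fails. Then there are $\epsilon>0$, $x_0>0$ and a set of scores $\mathcal S$ of positive probability such that $\varrho(x,s)\le1-2\epsilon$ for all $x\ge x_0$ and $s\in\mathcal S$. Let $\varphi$ be the law of $Z$, and let $h(z)=\mathbb P(S\in\mathcal S\mid Z=z)$. Define

$$
G(x)=-\log\int h\,e_x\,d\varphi\in[0,\infty),\qquad d\pi_x=e^{G(x)}h\,e_x\,d\varphi .
$$

Averaging over $\mathcal S$ gives $\int\tilde\sigma(i_x)\,d\pi_x\le1-2\epsilon$ for $x\geq x_0$. Choose $b>0$ with $\tilde\sigma(b)\ge1-\epsilon$. Then $\pi_x(i_x\le b)\ge\epsilon$.

Let $\nu_x$ be $\pi_x$ conditioned on $\{i_x\le b\}$, and put $L=\log(1/\epsilon)$. We have

$$
d\nu_x/d\varphi\le e^{G(x)+L}\,h\,e_x. \tag{8}
$$

Write the mean of $\nu_x$ as $xm$, and put $r=1-\alpha^\top m$. Averaging the inequality $i_x\le b$ gives

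$$
w^\top m+\gamma_1r\le b/x. \tag{9}
$$

*Step 2: two inequalities for $G$.* Fact (F1), inequality (8), the bound $h\le1$ and Jensen's inequality give

$$
\tfrac12x^2|m|^2\le\mathrm{KL}(\nu_x\|\varphi)\le G(x)+L-\tfrac12x^2r^2. \tag{10}
$$

For $t>0$, inequality (8) also gives

$$
e^{-G((1+t)x)}\ge e^{-G(x)-L}\int e^{-tx(x-\alpha^\top z)-t^2x^2/2}\,d\nu_x(z).
$$

By Jensen's inequality,

$$
G((1+t)x)\le G(x)+L+x^2(tr+t^2/2). \tag{11}
$$

Put $g(x)=G(x)/x^2\ge0$. By (10),

$$
(1+t)^2g(x)\ge g(x)+2tg(x)\ge g(x)+t(|m|^2+r^2)-2tL/x^2 .
$$

Divide (11) by $x^2$ and subtract this inequality to get

$$
(1+t)^2\big[g((1+t)x)-g(x)\big]\le-t\,(|m|^2+r^2-r)+\frac{t^2}2+\frac{(1+2t)L}{x^2}. \tag{12}
$$

*Step 3: geometry.* For arbitrary $m\in\mathbb R^d$, with $r=1-\alpha^\top m$, define

$$
\chi(m)=\max\{|m|^2+r^2-r,\ \ w^\top m+\gamma_1r\}.
$$

We claim that $\chi>0$ everywhere. Suppose the first entry is at most 0. Then $r\in[0,1]$. The value $r=0$ would force $m=0$ and hence $r=1$, so $r>0$. The first entry equals $r^2(|m/r-\alpha/2|^2-|\alpha|^2/4)$, so $|m/r-\alpha/2|\le|\alpha|/2$. By (7),

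$$
\frac{w^\top m}r+\gamma_1\ge\frac{\alpha^\top w-|\alpha||w|}2+\gamma_1=\frac{\gamma_0+\gamma_1-|\alpha||w|}2>0 .
$$

This proves the claim. Since $\chi$ is continuous and $\chi(m)\ge|m|^2-1/4$, it has a minimum $\Delta>0$.

*Step 4: contradiction.* For $x>\max(x_0,b/\Delta)$, inequality (9) forces $|m|^2+r^2-r\ge\Delta$. Take $t=\Delta$ in (12). For all sufficiently large $x$,

$$
g((1+\Delta)x)\le g(x)-\frac{\Delta^2}{4(1+\Delta)^2}.
$$

Iterating makes $g$ negative, which is impossible. This proves the first claim in (4). The second follows by applying the first to $(-X,-\eta,-Z,1-Y)$ with link $1-\sigma(-\,\cdot)$. ∎

Given $S$, the variable $\lambda^\top X$ has a positive density. Local calibration would therefore make $\varrho(\cdot,s)$ constant for almost every $s$. So (4) rules out trustworthy classifiers. The next lemma makes the failure uniform.

**Lemma A.1 (Closure).** Let $0\preceq Q\preceq\Sigma$. Suppose $U_j\Rightarrow N(0,Q)$, $S_j\in[0,1]$, and for every $\lambda\in\mathbb R^p$,

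$$
\mathbb E\,\Big|\mathbb E[e^{i\lambda^\top V_j}\mid U_j,S_j]-e^{-\lambda^\top(\Sigma-Q)\lambda/2}\Big|\to0 .
$$

Put $(X_j,\eta_j)=U_j+V_j$. Given all these variables, draw $Y_j$ with success probability $\sigma(\eta_j)$. Then $\liminf_j\mathrm{KLCE}(X_j,Y_j,S_j)\ge\mathcal D(Q)$. Moreover, the infimum $\mathcal D(Q)$ is attained, and it is zero if and only if $Q\succeq B$.

*Proof.* The triples $(U_j,S_j,V_j)$ are tight. In any subsequential limit the characteristic function factorizes, so $V\sim N(0,\Sigma-Q)$ is independent of $(U,S)$. Thus $S$ is a randomized function of $U$, and so it is a classifier in the model defining $\mathcal D(Q)$. Continuity of $\sigma$ and weak continuity of KLCE give the inequality.

Applying this argument to a minimizing sequence shows that the infimum is attained. The last claim then follows from (2), Theorem 3.1(a) and (4). ∎

The constant sequence $U_j=\Theta^\top Z$, $S_j=S$, $V_j=(\zeta,\xi)$ completes the proof of Theorem 3.1(b).

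**Proof of Corollary 3.2.**

1. Replace the input by $w^\top Z/|w|$. This is again model (1), with the same $\gamma_0$ and $\gamma_1$. The criterion becomes $|\lambda^\top(\gamma_0+\gamma_1)|\le|\lambda^\top(\gamma_0-\gamma_1)|$ for all $\lambda$, which is the stated condition. The Bayes classifier is a function of $w^\top Z$.
2. Here $\tau^2=(\gamma_0+\gamma_1)^\top(AA^\top)^{-1}(\gamma_0+\gamma_1)/|w|^2$, and $AA^\top$ is diagonal.
3. Lyapunov's theorem gives $\Theta^\top Z\Rightarrow N(0,\Gamma)$. If $\tau>1$, apply Lemma A.1. If $\tau\le1$, take classifier (3) for the coefficient matrix $\Gamma^{1/2}$ and feed it $\Gamma^{-1/2}\Theta^\top Z$. It is continuous in its input, so its KLCE tends to 0. ∎

### A.4 What the Training Data Reveal

Assumption L holds from here through Section A.5, and $K$ denotes constants independent of $d$.

Write $\xi=a^\top\zeta+\xi'$, with $\xi'$ independent of $\zeta$. For $o=(x,y)$ and $t=(t_X,t_\eta)$, put $\ell_o(t)=-\log q_0(o\mid t)$. Explicitly,

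$$
e^{-\ell_o(t)}=\phi_\zeta(x-t_X)\,\tilde\sigma_y\big(t_\eta+a^\top(x-t_X)\big).
$$

Here $\phi_\zeta$ is the density of $\zeta$, $\tilde\sigma_1=\mathbb E\sigma(\cdot+\xi')$ and $\tilde\sigma_0=1-\tilde\sigma_1$.

For both links, $\log\sigma$ and $\log(1-\sigma)$ have second derivatives in $[-K,0]$. Gaussian smoothing preserves the upper bound by (F2). It preserves the lower bound because mixtures of log-convex functions are log-convex. Hence

$$
0<e^{-\ell_o}\le K,\qquad 0\preceq\nabla^2\ell_o\preceq KI,\qquad|\nabla\ell_o(t)|\le K(1+|x|+|t|). \tag{13}
$$

These bounds are locally uniform in $C$, and $\nabla\ell_o(t)$ is jointly continuous in $(C,x,t)$.

Put $\psi_M=\nabla_\omega\log q_M$ and $H_M=-\nabla_\omega^2\log q_M$, so that $J(M)=\mathbb E\psi_M\psi_M^\top=\mathbb EH_M$. Let a star denote the law $N(\omega,M)$ of $t$, tilted by $e^{-\ell_o(t)}$. Differentiation and Gaussian integration by parts give

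$$
H_M=\mathbb E_*\nabla^2\ell_o-\operatorname{Cov}_*(\nabla\ell_o),\qquad\operatorname{Cov}_*(t,\nabla\ell_o)=MH_M. \tag{14}
$$

By (F2), $H_M\succeq0$. For $M\succ0$ we also have $H_M=M^{-1}-M^{-1}\operatorname{Cov}_*(t)M^{-1}\preceq M^{-1}$.

**Lemma A.2 (Fixed Point).** Equation (5) has at most one solution. Solutions decrease strictly in $\delta$. They tend to $\Gamma$ as $\delta\to0$ and to $0$ as $\delta\to\infty$.

*Proof.* Let $M_1\preceq M_2$. Draw $\omega_2\sim N(0,\Gamma-M_2)$, then $\omega_1\sim N(\omega_2,M_2-M_1)$, then $O\sim q_{M_1}(\cdot\mid\omega_1)$. Differentiation gives

$$
\psi_{M_2}=\mathbb E[\psi_{M_1}\mid O,\omega_2],\qquad H_{M_2}=\mathbb E[H_{M_1}\mid O,\omega_2]-\operatorname{Cov}(\psi_{M_1}\mid O,\omega_2).
$$

The first identity and Jensen's inequality show that $J(M_2)\preceq J(M_1)$.

Now take $M_2=M\succ0$ and $M_1=\theta M$ with $0<\theta<1$. Put $D=(1-\theta)M$. The negative log-density of $\omega_1$ given $(O,\omega_2)$ has Hessian $D^{-1}+H_{M_1}$. By the second identity and (F2),

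$$
H_M\succeq\mathbb E\big[H_{M_1}-H_{M_1}(D^{-1}+H_{M_1})^{-1}H_{M_1}\mid O,\omega_2\big].
$$

Multiply on both sides by $M^{1/2}$. An eigenvalue $\beta\in[0,1/\theta]$ of $M^{1/2}H_{M_1}M^{1/2}$ contributes $\beta/(1+(1-\theta)\beta)\ge\theta\beta$. Taking expectations gives $J(\theta M)\preceq J(M)/\theta$.

Next, $J(\Gamma)\succ0$. Otherwise the derivative of $\omega\mapsto\mathbb E_\omega(X,Y)=(\omega_X,\mathbb E\sigma(\omega_\eta+N))$ would be singular at 0, which it is not. So $0\prec J(\Gamma)\preceq J(M)\preceq KI$, and (5) gives both limits.

Finally, let $M_1,M_2$ solve (5) at $\delta_1\le\delta_2$. Let $\theta$ be the largest number with $\theta M_2\preceq M_1$. Suppose that $\theta<1$, or that $\theta=1$ and $\delta_1<\delta_2$. Then

$$
M_1^{-1}\preceq\Gamma^{-1}+\delta_1J(\theta M_2)\preceq\Gamma^{-1}+\delta_1J(M_2)/\theta\prec(\theta M_2)^{-1}.
$$

This contradicts the maximality of $\theta$. Uniqueness and strict decrease follow. ∎

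Now give $\Theta$ the *Gaussian prior*, with independent $N(0,\Gamma/d)$ rows. Write $\langle\cdot\rangle$ for posterior expectation, and put

$$
\widehat\Theta=\langle\Theta\rangle,\qquad\bar\Theta=\Theta-\widehat\Theta,\qquad M^{(n)}=\langle\bar\Theta^\top\bar\Theta\rangle .
$$

**Lemma A.3 (Posterior).** Equation (5) has a solution $M_\delta$. Under the Gaussian prior, in probability,

$$
M^{(n)}\to M_\delta,\qquad\widehat\Theta^\top\widehat\Theta\to\Gamma-M_\delta,\qquad\widehat\Theta^\top\Theta\to\Gamma-M_\delta .
$$

Moreover, take any data set and any set $\mathcal E$ of posterior probability at least $\epsilon$. For a fresh input $Z$,

$$
\mathbb E_Z\Big|\big\langle e^{i\lambda^\top\bar\Theta^\top Z}\,\big|\,\mathcal E\big\rangle-e^{-\lambda^\top M^{(n)}\lambda/2}\Big|^2\le K_{\epsilon,\lambda}\,d^{-1/2}. \tag{15}
$$

*Proof. Step 1: concentration.* Put $t_i=\Theta^\top Z_i$. The posterior density is proportional to $e^{-\Lambda}$, where

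$$
\Lambda(\Theta)=\tfrac d2\operatorname{tr}(\Theta\Gamma^{-1}\Theta^\top)+\sum_i\ell_{O_i}(t_i).
$$

Each $\ell_{O_i}$ is convex. So (F2) gives $M^{(n)}\preceq\Gamma$ and the Poincaré inequality $\operatorname{Var}f\le(K/d)\langle\|\nabla f\|^2\rangle$. For independent posterior draws $\Theta_1,\Theta_2$, this yields

$$
\langle\|\bar\Theta^\top\bar\Theta-M^{(n)}\|^2\rangle+\langle\|\bar\Theta_1^\top\bar\Theta_2\|^2\rangle\le\frac Kd,\qquad\langle\|\widehat\Theta^\top\bar\Theta\|^2\rangle\le\frac{K\|\widehat\Theta\|^2}d. \tag{16}
$$

Given the data, the true $\Theta$ is a posterior draw. Also $\Theta^\top\Theta\to\Gamma$ in probability, and $\mathbb E\|\widehat\Theta\|^2\le\operatorname{tr}\Gamma$. Hence

$$
\widehat\Theta^\top\Theta=\widehat\Theta^\top\widehat\Theta+o_P(1)=\Gamma-M^{(n)}+o_P(1). \tag{17}
$$

For (15) we use the two-copy argument of Diaconis and Freedman (1984). Put $u=\lambda^\top M^{(n)}\lambda$. With all draws conditioned on $\mathcal E$, the left side of (15) equals

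$$
\langle e^{-|\bar\Theta_1\lambda-\bar\Theta_2\lambda|^2/2}\rangle-2e^{-u/2}\langle e^{-|\bar\Theta\lambda|^2/2}\rangle+e^{-u}.
$$

Conditioning inflates the first bound in (16) by at most $\epsilon^{-2}$. This proves (15).

*Step 2: an exact identity.* Integration by parts gives $\langle\bar\Theta^\top\nabla\Lambda\rangle=dI_p$. Equivalently,

$$
M^{(n)}\Gamma^{-1}+\frac1d\sum_{i=1}^nR_i=I_p, \tag{18}
$$

where $R_i$ is the posterior covariance of $t_i$ with $\nabla\ell_{O_i}(t_i)$. By the Poincaré inequality, the centered second and fourth posterior moments of $t_i$ are at most $K|Z_i|^2/d$ and $K|Z_i|^4/d^2$. With (13), this gives $\|R_i\|\le K|Z_i|^2/d$, so $R_n$ is uniformly integrable.

*Step 3: leave one out.* Let primes refer to the posterior from the first $n-1$ records. Pass to any subsequence along which $M'=M^{(n-1)}$ converges in law, to $\mathsf M$ say. Put $\omega_n=\widehat\Theta'^\top Z_n$. By (17), $(M',\omega_n)\Rightarrow(\mathsf M,\omega)$, where $\omega\sim N(0,\Gamma-\mathsf M)$ given $\mathsf M$.

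Let $\mu_n$ be the law of $t_n$ under the primed posterior, with $Z_n$ held fixed. By (15) and the moment bounds, the bounded-Lipschitz distance from $\mu_n$ to $N(\omega_n,M')$ tends to 0 in probability. Given $Z_n$ and the earlier records, $O_n$ has density $o\mapsto\int e^{-\ell_o}d\mu_n$. By Scheffé's lemma, this density depends continuously in $L^1$ on $\mu_n$. Therefore

$$
(M',\mu_n,O_n)\Rightarrow(\mathsf M,N(\omega,\mathsf M),O),\qquad O\sim q_{\mathsf M}(\cdot\mid\omega).
$$

The full posterior has density $e^{-\ell_{O_n}(t_n)}/\int e^{-\ell_{O_n}}d\mu_n$ relative to the primed one. The numerator is bounded, and the denominator converges in law to a positive variable. So the supremum of this density is $O_P(1)$.

Every unit linear functional of $\Theta$ has primed variance at most $K/d$. It follows that $\|\widehat\Theta-\widehat\Theta'\|^2=O_P(1/d)$, and then (17) gives $M^{(n)}-M'=o_P(1)$.

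The posterior law of $t_n$ is $\mu_n$ tilted by $e^{-\ell_{O_n}}$, so it converges to the tilted Gaussian law in (14). The fourth-moment bound lets covariances pass to the limit. Thus $(M^{(n)},R_n)\Rightarrow(\mathsf M,\mathsf MH_{\mathsf M})$.

*Step 4: the limit.* Multiply (18) by $f(M^{(n)})$ for a bounded continuous $f$, and take expectations. The records are exchangeable, so in the limit

$$
\mathbb E\big[f(\mathsf M)\{\mathsf M\Gamma^{-1}+\delta\,\mathsf MJ(\mathsf M)-I_p\}\big]=0 .
$$

Hence $\mathsf M$ solves (5) almost surely. By Lemma A.2, every subsequential limit is the same constant $M_\delta$. Equation (17) gives the other two limits. ∎

### A.5 Proof of Theorem 3.3

Since $\Gamma\succ0$, the condition $\tau<1$ is equivalent to $\Gamma\succ B$. If $\gamma_0\ne0$, then $B$ has a positive eigenvalue. The claims about finiteness and positivity of $\delta^*$ now follow from Lemma A.2 and $M_\delta\succ0$.

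Put $Q=\Gamma-M_\delta\succ0$. If $\delta<\delta^*$, then $Q\not\succeq B$, so $\mathcal D(Q)>0$ by Lemma A.1. If $\delta>\delta^*$, strict monotonicity gives $Q\succ B$.

**Passing from the Gaussian prior to $\mathcal T_d$.** Let $\Xi$ be a $d\times p$ matrix with independent $N(0,1/d)$ entries. Then $\Theta=\Xi\Gamma^{1/2}$ has the Gaussian prior, and $\Theta^\circ=\Xi(\Xi^\top\Xi)^{-1/2}\Gamma^{1/2}$ is uniform on $\mathcal T_d$. Moreover,

$$
\mathbb E\|\Theta-\Theta^\circ\|^2\le K\,\mathbb E\|\Xi^\top\Xi-I\|^2\le K/d .
$$

The score has mean zero, so (13) bounds the KL divergence for one record by $K\|\Theta-\Theta^\circ\|^2$. Let $\mathbb P$ and $\mathbb P^\circ$ be the joint laws of $\Xi$ and the data generated from $\Theta$ and from $\Theta^\circ$. Then $\mathrm{KL}(\mathbb P^\circ\|\mathbb P)\le K$. For every event $\mathcal A$,

$$
\mathbb P^\circ(\mathcal A)\le\frac{K+\log2}{\log(1/\mathbb P(\mathcal A))}.
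$$

So convergence in probability transfers from $\mathbb P$ to $\mathbb P^\circ$. By Pinsker's inequality, replacing $\Theta$ by $\Theta^\circ$ changes the KLCE of any classifier by at most $K\|\Theta-\Theta^\circ\|$.

**Lower bound in (a).** It suffices to work under the Gaussian prior. Fix $c<\mathcal D(Q)$, and suppose $\mathbb P(\mathrm{KLCE}\le c)\ge2\epsilon$ along a subsequence. Given the data and the learner's seed, let $\mathcal E$ be the set of $\Theta$ under which the returned classifier has KLCE at most $c$. With probability at least $\epsilon$, this set has posterior probability at least $\epsilon$.

By Lemma A.3, we can select a deterministic sequence of such data sets and seeds along which $M^{(n)}\to M_\delta$ and $\widehat\Theta^\top\widehat\Theta\to Q$. For each, draw $\Theta$ from the posterior conditioned on $\mathcal E$, then draw a fresh record and its score $S$. By convexity, this mixture has KLCE at most $c$.

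On the other hand, put $U=\widehat\Theta^\top Z$ and $V=\bar\Theta^\top Z+(\zeta,\xi)$. Since $M_\delta+C=\Sigma-Q$, inequality (15) verifies the hypothesis of Lemma A.1. So the limit inferior of the mixture's KLCE is at least $\mathcal D(Q)>c$, a contradiction.

**Attainment in (a).** By the transfer above and rotation invariance, $\widehat\Theta^\top\widehat\Theta$ and $\widehat\Theta^\top\Theta$ tend to $Q$ in probability for every sequence $\Theta\in\mathcal T_d$. Put $Z^\flat=(\widehat\Theta^\top\widehat\Theta)^{-1/2}\widehat\Theta^\top Z$. Given the training data, $(Z^\flat,W)$ is centered Gaussian, and

$$
\operatorname{Cov}\begin{pmatrix}Z^\flat\\ W\end{pmatrix}=\begin{pmatrix}I&F\\F^\top&\Sigma\end{pmatrix},\qquad F=(\widehat\Theta^\top\widehat\Theta)^{-1/2}\widehat\Theta^\top\Theta\to Q^{1/2}. \tag{19}
$$

The limiting covariance is positive definite, because $\Sigma-Q=C+M_\delta\succ0$. So the law of $(Z^\flat,W)$ converges in total variation to that of the model defining $\mathcal D(Q)$. Applying the optimal classifier of that model to $Z^\flat$ attains the bound.

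**Proof of (b).** Steps 1 and 2 of Algorithm 1 use $(1-o(1))n$ records, so their limiting ratio is still $\delta$.

*Step 1 is consistent.* By (6), $\mathbb E[Z\widetilde W^\top]=\Theta$. Each entry of $\widehat\Gamma$ is therefore an unbiased U-statistic. Its kernel has second moment $O(d)$, and its first-order projection has bounded variance. So its variance is $O(1/n+d/n^2)$. Consequently $\widehat\Gamma$, $\widehat\Sigma$ and $\widehat C$ have errors $O_P(n^{-1/2})$.

*Step 2 is stable.* Work first under the Gaussian prior. Let $\widehat\Theta_1$ be the posterior mean computed with parameters $(\Gamma_1,C_1)$ within distance $\epsilon_n=n^{-1/4}$ of $(\Gamma,C)$. Let $\Omega_n(o,t)$ be the largest change in $\nabla\ell_o(t)$ over such $C_1\succeq0$, and let $\mathbf Z$ be the design matrix. By (F3), uniformly over these parameters,

$$
\|\widehat\Theta_1-\widehat\Theta\|^2\le K\epsilon_n^2\langle\|\Theta\|^2\rangle+\frac{K\|\mathbf Z\|_{\rm op}^2}{d^2}\sum_i\langle\Omega_n(O_i,t_i)^2\rangle .
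$$

We have $\|\mathbf Z\|_{\rm op}^2\le Kd$ with probability tending to one. The expectation of each summand equals $\mathbb E\,\Omega_n(O_i,t_i)^2$ at the true $\Theta$. This tends to 0, because $\Omega_n\to0$ locally uniformly, $\Omega_n$ has linear growth by (13), and $(X_i,t_i)$ has bounded fourth moments. So the right side is $o_P(1)$. By the transfer argument and rotation invariance, the same uniform stability holds for every sequence $\Theta\in\mathcal T_d$.

With probability tending to one, the Hessian of the fitted posterior's potential lies between $(d/K)I$ and $KdI$. By (F4), we can draw $d$ independent samples of Wasserstein accuracy $d^{-1/2}$ in polynomial time. The posterior covariance has bounded trace, so their average is within $O_P(d^{-1/2})$ of the fitted posterior mean. Thus $\|\widetilde\Theta-\widehat\Theta\|=o_P(1)$, and (19) holds with $\widetilde\Theta$ in place of $\widehat\Theta$.

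*Steps 3 and 4.* The held-out records are independent of $\widetilde\Theta$, so $\|\widehat F-F\|=O_P(\sqrt{\log n/n})$. Recall that $Q\succ B$ and $\Sigma-Q\succ0$. With probability tending to one, the fitted model is therefore well defined and satisfies (2). Since $p>d_x$, Theorem 3.1(a) provides a deterministic classifier with $\mathrm{LCE}_1=0$ under the fitted model.

The fitted and true laws of $(Z^\flat,W)$ are centered Gaussians. Their covariances converge to the same positive definite matrix and differ by $O_P(\sqrt{\log n/n})$. By Pinsker's inequality, their total variation distance has the same order. Both models use the link $\sigma$, so the true $\mathrm{LCE}_1$ is at most twice this distance. ∎

### A.6 Proof of Proposition 3.4

We may center $I$. The score is conditionally independent of $(X,Y)$ given $Z$. So calibration gives $\mathbb ES=\bar y$ and

$$
\mathbb E[(S-\bar y)(S-f^*)]=\mathbb E[(S-\bar y)(S-Y)]=0 .
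$$

The sum and the difference of two orthogonal variables have the same norm. Hence $R=(S-\bar y)+(S-f^*)$ has mean 0 and standard deviation $\operatorname{sd}(f^*)$. By Cauchy–Schwarz,

$$
|\mathbb E[RI]|=\big|\mathbb E\big[R\,\mathbb E[I\mid Z]\big]\big|\le\operatorname{sd}(f^*)\operatorname{sd}(\mathbb E[I\mid Z]).
$$

The law of total covariance gives

$$
\mathbb E[RI]=2\,\mathbb E[(S-Y)I]+\operatorname{Cov}(I,Y)+\mathbb E\operatorname{Cov}(I,Y\mid Z).
$$

The bias equals $\mathbb E[(S-Y)I]/\bar y$, which proves the inequality.

In model (1), equation (6) shows that the two covariance terms sum to $\kappa(\gamma_0+\gamma_1)$, and that $\kappa|w|=\rho\operatorname{sd}(f^*)$. This gives the stated numerator.

For a probit link without intercept, $Y$ is the indicator that a centered Gaussian variable is positive. Let $t\in(0,1)$ be its squared correlation with $w^\top Z$. The orthant formula gives $\operatorname{Var}f^*=\arcsin(t)/2\pi$, while $\kappa^2|w|^2=t/2\pi$. Hence $\rho^2=t/\arcsin t\ge2/\pi$. ∎
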